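# The Optimal Metric Distortion at the Top of a Droop Proportional List Is ln m + O(1)

Claude

*Autonomous unpublished manuscript*

**Abstract**
A house monotone, Droop proportional voting method produces a candidate list, and the head of the list is its choice for a single winner. We determine, to within an additive constant, the best metric distortion that can be guaranteed for the head. For fully ranked ballots and $m$ candidates it lies between $\ln m$ and $\ln m+7$, whereas 3 is attainable without proportionality. The lower bound comes from a ballot set with exactly one Droop proportional list, so it also holds for lotteries over such lists. The upper bound is achieved by a polynomial-time method. The logarithm depends on both the Droop quota and the nesting of the winning sets. With the Hare quota the head can have distortion 3. If the single winner need only belong to some Droop compliant set of every size, distortion 11 is attainable. We also show that putting the Instant Runoff winner first is not asymptotically optimal.

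## Section I: Introduction

A party that elects its candidate list by ranked ballot makes two decisions at once. It decides who will represent its factions, for each number of seats it might win. It also decides who will head the list, and that person must represent everyone. The usual standard for the first decision is that the top $N$ candidates be Droop proportional for every $N$. Producing such lists is the same as being house monotone and Droop proportional, and Aziz et al. (2025) proved that it can always be done.

Hyman (2025) drew attention to the second decision. He proposed a method whose list is headed by the Instant Runoff (IRV) winner. He showed that this winner has *core support*, meaning that it belongs to some Droop compliant set of each size. He regards a high place on a proportional list as a sign of *broad support*, since the candidate keeps winning as the number of seats shrinks.

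This raises the question of how broad the support for the head of a proportional list can be made. A standard measure is *metric distortion*. Voters and candidates are points in an unknown space of opinions, and voters prefer nearer candidates. The distortion of a candidate is the largest factor, compatible with the ballots, by which its average distance from the voters can exceed that of the best candidate. With no other requirement, a winner of distortion at most 3 can always be found.

In this paper we show that proportional lists admit no constant guarantee, and we identify the guarantee they do admit. Write $H_k=1+1/2+\dots+1/k$.

**Theorem.** For fully ranked ballots and $m\ge2$ candidates, let $D(m)$ be the least worst-case distortion of the head of the list, over all house monotone, Droop proportional methods. Then
$$\ln m<D(m)\le H_{m-1}+6<\ln m+7 .$$
The upper bound is achieved by a deterministic polynomial-time method that uses only the ballots.

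The lower bound extends down the list. On the ballot set we construct, each of the top $N$ candidates is, on average, more than $\ln(m/N)$ times as far from the voters as the candidate who must be placed last.

Section II gives the definitions and Section III reviews earlier work. Section IV proves the lower bound. Section V describes the method and Section VI proves its guarantee. Section VII shows that constant distortion returns if one asks only for core support, or uses the Hare quota. Section VIII compares IRV and bottom-up Single Transferable Vote (STV) with the optimum. Section IX summarizes.

## Section II: Droop Proportionality and Distortion

There are $m\ge2$ candidates and finitely many voters. Every ballot ranks all candidates without ties. Voters have equal weights, which sum to 1.

For a nonempty set $S$ of candidates, its **solid coalition** $V(S)$ consists of the voters who rank all of $S$ above all other candidates. We call them the supporters of $S$ and write $w(S)$ for their weight. The **demand** $K_N(S)$ is the largest integer $K\le|S|$ with $w(S)>K/(N+1)$, and is 0 if $w(S)=0$. It is nondecreasing in $N$.

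A set $W$ of $N$ candidates is **Droop compliant** if $|W\cap S|\ge K_N(S)$ for every $S$ (Woodall 1994). A **Droop list** is an ordering of the candidates whose top $N$ are Droop compliant for every $N$. Its first candidate is its **head**. A candidate has **core support** if it belongs to some Droop compliant set of each size $N=1,\dots,m$.

Two sets with a common supporter are nested. So if none of $S_1,\dots,S_p$ contains another, their solid coalitions are disjoint, and
$$\sum_i K_N(S_i)\le N. \tag{1}$$

A **consistent metric** is a pseudometric $d$ on the voters and candidates such that $d(v,a)\le d(v,b)$ whenever $v$ ranks $a$ above $b$. The **cost** of a candidate is its average distance from the voters. The **distortion** of $c$ is the least $D$ such that $\mathrm{cost}(c)\le D\,\mathrm{cost}(o)$ for every consistent metric and every candidate $o$. It is infinite if there is no such $D$.

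A **height assignment** gives each candidate a height $x(c)\ge0$ and each voter a tolerance $r_v\ge0$, so that some candidate has height 0 and
$$x(a)\le x(b)+r_v\quad\text{whenever $v$ ranks $a$ at or above $b$.} \tag{2}$$
We write $R$ for the average tolerance. A consistent metric and a candidate $o$ give the height assignment
$$x(c)=d(c,o),\qquad r_v=2d(v,o),\qquad R=2\,\mathrm{cost}(o). \tag{3}$$
Condition (2) holds because $d(a,o)\le d(a,v)+d(v,o)\le d(b,v)+d(v,o)\le d(b,o)+2d(v,o)$.

Example 1 ballot set: 3:A>D>C>B, 3:B>D>C>A, 3:C>D>A>B, 1:D>A>C>B, 1:D>B>C>A.

There are 11 ballots. Each of A, B, and C is first on more than a quarter of them, so D is last on any Droop list. The sets {A, D} and {B, D} each have more than a third of the ballots. Since D is unavailable, the top two are A and B. The set {A, C, D} has a majority, so the only Droop list is A>B>C>D.

Yet D is first or second on every ballot, and C beats each of A and B by 7 to 4. Candidate C even has core support, since {C}, {C, D}, and {A, B, C} are Droop compliant. Core support is therefore not sufficient for heading a list.

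## Section III: Earlier Work on Lists and on Distortion

Rosenstiel (1998) and Otten (1998) adapted STV to produce lists from the bottom up and from the top down. Aziz et al. (2025) proved that bottom-up use of any Droop proportional method gives a Droop list, and introduced Solid Coalition Refinement. Micha and Kizilkaya (2026) and Aziz, Guo, and Lederer (2026) showed that certain bottom-up methods satisfy stronger proportionality criteria. Our lower bound applies to all methods that produce Droop lists, including these.

The closest earlier obstruction is that Droop proportionality can exclude a Condorcet winner (Woodall 1994), who then cannot head a list (Aziz et al. 2025). This is what happens to D in Example 1. Our construction repeats that exclusion at every list position, in such a way that the losses add up.

Anshelevich et al. (2018) showed that no deterministic single-winner method has distortion below 3. Gkatzelis, Halpern, and Shah (2020) attained 3, and Kizilkaya and Kempe (2022) did so with the simple Plurality Veto method, which we use. Kizilkaya, Aggarwal, and Micha (2026) obtain distortion 3 for entire rankings when voters share the same nonincreasing position weights, with no proportionality requirement. Skowron and Elkind (2017) proved that the distortion of IRV is $O(\log m)$ and $\Omega(\sqrt{\log m})$; see also Anagnostides, Fotakis, and Patsilinakos (2021). Those lower bounds concern one method, while ours concerns every Droop list.

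Describing a metric by heights, and rebuilding a metric from heights as we do in Section IV, is the biased metric technique of Charikar and Ramakrishnan (2022).

## Section IV: Ballot Sets with Only One Droop List

Number the candidates $1,\dots,m$. To form a **run ballot**, mark candidate 1 and any set of other candidates. This cuts the candidates into runs $a,a+1,\dots,b$, in each of which only $a$ is marked. The ballot lists the runs from the highest numbered to the lowest, and orders each run as
$$a>b>b-1>\dots>a+1 .$$
For instance, with $m=7$ and marks 1, 3, 6, the ballot is 6>7>3>5>4>1>2. The ballots of Example 1 are run ballots. A run ballot agrees with the order 1>2>…>$m$ on at most $m-1$ pairs of candidates.

Let $\tau_k$ be the largest marked number that is at most $k$. Then $\{\tau_k\}\cup\{k+1,\dots,m\}$ is a top segment of the ballot. In particular, $\tau_k$ is the ballot's favorite among $1,\dots,k$.

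**Claim 1:** Suppose that in a set of run ballots, for all $i<k\le m$, the ballots with $\tau_k=i$ have weight greater than $1/k$. Then the only Droop list is 1>2>…>$m$.

**Proof:** A Droop list exists (Aziz et al. 2025; see also Section V). Suppose its top $k$ candidates are $1,\dots,k$ in some order, as is true for $k=m$. For each $i<k$, the set $\{i\}\cup\{k+1,\dots,m\}$ has positive demand for $k-1$ winners. Its only member among the top $k$ is $i$. So the top $k-1$ candidates are $1,\dots,k-1$, and the claim follows by induction. ∎

We next attach a metric to any set of run ballots. Put $x(i)=\ln(m/i)$, and let $r_v$ be the largest value of $x(a)-x(b)$ over the runs $a,\dots,b$ of voter $v$. A run ballot puts a candidate above one of smaller height only within a run, so (2) holds.

Let $z_v(i)$ be the least height of a candidate that $v$ ranks at or below $i$. Then $x(i)-r_v\le z_v(i)\le x(i)$. Define
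$$d(v,i)=r_v/2+z_v(i). \tag{4}$$
These distances are nondecreasing down each ballot. For voters $u,v$ and candidates $i,j$,
$$d(v,i)\le r_v/2+x(i)\le r_v/2+r_u+z_u(i)\le d(v,j)+d(u,j)+d(u,i).$$
Hence every edge of the complete voter–candidate graph is a shortest path, and shortest path distances extend (4) to a consistent metric. In this metric $\mathrm{cost}(m)=R/2$.

**Claim 2: Lower Bound.** For every $m\ge2$ there is a ballot set whose only Droop list is 1>2>…>$m$, together with a consistent metric in which $\mathrm{cost}(m)>0$ and
$$\mathrm{cost}(i)>\ln(m/i)\,\mathrm{cost}(m)\quad\text{for every } i.$$

**Proof:** We first define a probability distribution on run ballots. The aim is to make every $\tau_k$ uniform while concentrating the long runs on a small share of the voters.

Draw $L>0$ with density $\ell e^{-\ell}$, and draw $\xi$ independently and uniformly from $[0,1]$. Place points at $(s+\xi)L$ for all integers $s$. Mark candidate $i$ if the interval $[x(i),x(i-1))$ contains a point, where $x(0)=\infty$. Candidate 1 is always marked.

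Given $L$, the distance from a fixed real number up to the next point is uniform on $[0,L]$. As in the familiar waiting time paradox, its unconditional density at $u$ is
$$\int_u^\infty \frac1\ell\,\ell e^{-\ell}\,d\ell=e^{-u}.$$
We have $\tau_k=i$ exactly when the first point at or above $x(k)$ lies in $[x(i),x(i-1))$. So for $i\le k$,
$$\Pr(\tau_k=i)=\frac ik-\frac{i-1}k=\frac1k. \tag{5}$$

If $a,\dots,b$ is a run, then $[x(b),x(a))$ contains no point. Therefore $r_v\le L$, and $\mathrm{cost}(m)=R/2\le \mathbb E L/2=1$. This cost is positive, because $r_v\ge\ln2$ whenever $\tau_2=1$.

If $i$ is unmarked then $z_v(i)=x(i)$. If $i$ begins the run $i,\dots,b$ then $z_v(i)=x(b)$. In both cases
$$z_v(i)=x(i)-\sum_{k>i:\ \tau_k=i}\ln\frac k{k-1}.$$
By (5) and $\ln\frac k{k-1}<\frac1{k-1}$,
$$\mathbb E\,z_v(i)\ge x(i)-\sum_{k=i+1}^m\frac1{k(k-1)}>\ln(m/i)-1 .$$
Since $z_v(i)\ge0$ and $\mathrm{cost}(m)\le1$,
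$$\frac{\mathrm{cost}(i)}{\mathrm{cost}(m)}=1+\frac{\mathbb E\,z_v(i)}{\mathrm{cost}(m)}>\ln(m/i). \tag{6}$$

It remains to break the ties in (5). Let $u_i=m^{m+1}-m^i$. Consider a second distribution, which marks each $i$ independently with probability $u_i/(u_1+\dots+u_i)$. A telescoping product gives $\Pr(\tau_k=i)=u_i/(u_1+\dots+u_k)$. For $i<k$ this exceeds $1/k$, because $km^i\le m^k<m+m^2+\dots+m^k$.

Mix a sufficiently small positive amount of the second distribution into the first. The hypothesis of Claim 1 then holds, and (6) still holds. These are finitely many strict inequalities in the probabilities of finitely many ballots, so they also hold for nearby rational probabilities. Clearing denominators gives the ballot set. ∎

This proves $D(m)>\ln m$. Since the list is unique, a lottery over Droop lists does no better.

## Section V: A List Method with Nearly Optimal Distortion

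The method uses two procedures.

The first is a bottom-up **guided count**, which takes heights $x$ as an additional input. It has rounds $k=m,m-1,\dots,2$. Round $k$ begins with a Droop compliant set $C_k$ of $k$ candidates, where $C_m$ contains everyone. Call a set $S$ **tight** in round $k$ if
$$|S\cap C_k|=K_{k-1}(S)\ge1 .$$
Demands always refer to the original ballots. A member of $C_k$ is **removable** if it lies in no tight set. The count puts a removable candidate of greatest height in position $k$, and the others form $C_{k-1}$.

Applying (1) to the maximal tight sets shows that they cover at most $k-1$ members of $C_k$, so a removable candidate exists. Every $S$ has $|S\cap C_k|\ge K_k(S)\ge K_{k-1}(S)$, and no tight set loses a member, so $C_{k-1}$ is Droop compliant. The guided count therefore produces a Droop list. Table 1 shows it on Example 1, where the heights never have a choice to make.

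Table 1: The guided count for Example 1

| Round | Remaining | Maximal tight sets | Removable |
|---|---|---|---|
| 4 | A, B, C, D | {A}, {B}, {C} | D |
| 3 | A, B, C | {A, D}, {B, D} | C |
| 2 | A, B | {A, C, D} | B |

The second procedure is **Plurality Veto** (Kizilkaya and Kempe 2022), applied to a nonempty set $F$ of candidates. Each member of $F$ receives a token for every voter whose favorite in $F$ it is. The voters then take one turn each. On her turn, a voter removes a token from her least preferred candidate who still has one. The owner of the last token wins.

Put $\beta=(H_{m-1}+3)/2$. The list method starts with an empty set $F$ of finalists and performs the following steps. Ties are broken by any fixed rule.

1. Look for a height assignment in which $x(h)\ge\beta R+1$ for every $h\in F$. For each choice of a candidate of height 0, this is a linear feasibility problem. If there is no such assignment, go to step 3.

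2. Run the guided count with these heights. Add the head of the resulting list to $F$, record the list, and return to step 1.

3. Run Plurality Veto on $F$ and output the list recorded for the winner.

The method never sees the true metric. Step 1 searches for a possible situation in which every current finalist is poor, and step 2 supplies a finalist who is good in that situation.

## Section VI: The Distortion of the List Method

Fix a height assignment and run the guided count. Renumber the candidates so that its list is 1>2>…>$m$. Define
$$y_k=\min_{i\le k}x(i),\qquad \Delta_k=y_{k-1}-y_k\ge0 .$$
Since $y_m=0$, the head has height $x(1)=\sum_{k=2}^m\Delta_k$. Call round $k$ **critical** if $\Delta_k>0$. In that case $x(k)=y_k$.

**Claim 3:** In a critical round $j$, the set $\{1,\dots,j-1\}$ can be partitioned into blocks $A$ that have pairwise disjoint groups of voters $U_j(A)$ with the following properties. The weight of $U_j(A)$ exceeds $|A|/j$, and each of its voters ranks all of $A$ above the rest of $\{1,\dots,j\}$.

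**Proof:** Candidate $j$ has strictly the smallest height in $C_j$ and was nevertheless removed, so no other candidate was removable. The intersections of the maximal tight sets with $C_j$ therefore cover exactly $\{1,\dots,j-1\}$. By (1) their sizes sum to at most $j-1$, so they are disjoint. Take them as the blocks, and for $A=S\cap C_j$ take $U_j(A)=V(S)$. These groups are disjoint because no maximal tight set contains another. Finally, $K_{j-1}(S)=|A|$ gives $w(S)>|A|/j$. ∎

A single round shows only that tolerances must cover the height differences present in that round. To obtain the correct leading constant we must charge the same voters for earlier rounds too. The difficulty is that blocks can merge and split between rounds. The next claim handles this by allocating voters in order of seniority. Define
$$G(k,i)=\frac{\min(k,i)-1}{\max(k,i)},\qquad f(k)=\sum_{i=2}^mG(k,i)\,\Delta_i .$$

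**Claim 4:** If round $k$ is critical, then $f(k)\le R$.

**Proof:** Give each of the candidates $1,\dots,k-1$ a capacity of $1/k$. We fill these capacities with voter weight, which may be divided, much as in Phragmén's ordered method (Janson 2016). Allocated weight is never moved.

There is one stage for each critical round $j\ge k$, in decreasing order of $j$. In stage $j$, take each block $A$ of round $j$ in turn and put $B=A\cap\{1,\dots,k-1\}$. While some voter in $U_j(A)$ has unallocated weight and some member of $B$ is not full, give her weight to her favorite non-full member of $B$, until the weight runs out or that member is full. Weight allocated in stage $j$ has *date* $j$.

A voter in $U_j(A)$ prefers $B$ to the rest of $\{1,\dots,k-1\}$. So in every stage, allocated weight goes to its voter's favorite non-full candidate among all of $1,\dots,k-1$.

We assert that at the end of stage $j$, each set $B$ of that stage holds weight at least $|B|/j$. If all its members are full, it holds $|B|/k\ge|B|/j$. Otherwise some member of $B$ has never been full. By the preceding paragraph, no weight of $U_j(A)$ has then gone outside $B$, in this stage or any earlier one. All the weight of $U_j(A)$ has been allocated, so $B$ holds more than $|A|/j\ge|B|/j$. This proves the assertion.

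The sets $B$ partition $\{1,\dots,k-1\}$. Hence, for each critical $j\ge k$, the weight with date at least $j$ is at least $(k-1)/j$. Taking $j=k$ shows that every candidate ends up full.

Suppose weight of voter $v$ is allocated to $a$ with date $j$. Then $v$ ranks $a$ above candidate $j$, and (2) gives
$$r_v\ge x(a)-x(j)\ge y_a-y_j=\sum_{i=a+1}^{j}\Delta_i .$$
Sum this over all allocated weight. The left side totals at most $R$. For $i\le k$, the term $\Delta_i$ is counted for the weight held by $1,\dots,i-1$, which is $(i-1)/k$. For critical $i>k$, it is counted for the weight with date at least $i$, which is at least $(k-1)/i$. The remaining $\Delta_i$ are zero. Therefore $R\ge f(k)$. ∎

**Claim 5:** For every height assignment, the head produced by the guided count has height at most $\beta R$.

**Proof:** If no round is critical, the height is 0. Otherwise regard $f(t)$ as a continuous function of the real variable $t\in[2,m]$. Between consecutive critical values it has the form $P/t+Q(t-1)$ with $P,Q\ge0$, so it is convex there. It is increasing below the smallest critical value and decreasing above the largest. Its maximum is thus attained at a critical value, and Claim 4 gives $f(k)\le R$ for every $k=2,\dots,m$.

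For $2\le i\le m$,
$$G(2,i)+\frac{G(m,i)}2+\sum_{k=2}^m\frac{G(k,i)}{2(k-1)}
=\frac1i+\frac{i-1}{2m}+\frac{i-1}{2i}+\frac{i-1}2\Big(\frac1i-\frac1m\Big)=1 ,$$
where the sum has been split into $k\le i$ and $k>i$. Multiplying by $\Delta_i$ and summing over $i$ gives
$$x(1)=f(2)+\frac{f(m)}2+\sum_{k=2}^m\frac{f(k)}{2(k-1)}\le\Big(\frac32+\frac{H_{m-1}}2\Big)R=\beta R. \qquad ∎$$

The next claim is Kizilkaya and Kempe's argument, with the comparison candidate allowed to lie outside $F$. It shows that ignorance of the metric costs only an additive constant.

**Claim 6:** Let $c$ win Plurality Veto on $F$. For every consistent metric and every candidate $o$,
$$\mathrm{cost}(c)\le3\,\mathrm{cost}(o)+\min_{h\in F}d(h,o).$$

**Proof:** Use the heights (3). Suppose voter $v$ removes the token supplied by voter $\pi(v)$, whose favorite in $F$ is $t$. The map $\pi$ is a permutation of the voters. Candidate $c$ still has a token when $v$ takes her turn, so $v$ ranks $c$ at or above $t$. For any $h\in F$,
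$$d(v,c)\le d(v,t)\le d(v,o)+x(t)\le d(v,o)+x(h)+r_{\pi(v)} .$$
Averaging over $v$ proves the claim. ∎

**Claim 7: Upper Bound.** The method of Section V runs in polynomial time and outputs a Droop list whose head has distortion at most $H_{m-1}+6$.

**Proof:** Step 1 succeeds when $F$ is empty. By Claim 5, the head found in step 2 has height at most $\beta R$, so it is not already in $F$. Step 2 is therefore performed between 1 and $m$ times. The linear programs have polynomial size. The guided count takes polynomial time because only top segments of ballots can be tight.

When step 3 is reached, every height assignment has a finalist of height at most $\beta R$. Otherwise a large multiple of that assignment would satisfy step 1. Applied to (3), this gives
$$\min_{h\in F}d(h,o)\le(H_{m-1}+3)\,\mathrm{cost}(o)$$
for every consistent metric and every $o$. Claim 6 completes the proof. ∎

Claims 2 and 7, with $H_{m-1}<1+\ln m$, prove the Theorem.

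## Section VII: Core Support and the Hare Quota

Core support asks for Droop compliant sets of all sizes that contain a given candidate, but does not ask that they be nested. We show that this weaker requirement is compatible with constant distortion.

Say that $c$ is **blocked at $N$** if there are pairwise disjoint sets, none containing $c$, whose demands for $N$ winners are positive and sum to $N$. The next statement is Hyman's (2025) Claim 5. We include a proof, which builds winning sets from the smallest coalitions outward in the spirit of Aziz and Lee (2022).

**Claim 8:** If $1\le N\le m$ and $c$ is not blocked at $N$, then $c$ belongs to a Droop compliant set of size $N$.

**Proof:** Call $S$ *essential* if some set with fewer than $K_N(S)$ members meets the demands of all proper subsets of $S$. A set $W$ that meets the demands of the essential sets meets all demands. Indeed, if $S$ were a minimal set whose demand is not met, then $W\cap S$ would show that $S$ is essential.

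Let $S_1,\dots,S_p$ be the maximal essential sets, and choose any $b_i\in S_i$. Take a set witnessing that $S_i$ is essential, intersect it with $S_i$, add $b_i$, and enlarge it within $S_i$ to size $K_N(S_i)$. The result meets the demands of $S_i$ and all its subsets. The union $W$ of these sets meets all demands, and $|W|\le N$ by (1).

If $c$ lies in some $S_i$, choose $b_i=c$. If two of the $S_i$ overlap, choose a common element for both, so that $|W|<N$, and add $c$. Otherwise the demands sum to less than $N$ because $c$ is not blocked, and again $c$ can be added. Finally, enlarge $W$ to size $N$. ∎

Starting from a nonempty set $T$, repeatedly pass to a nonempty proper subset with the greatest value of $w$, until one candidate is left. Call that candidate $h(T)$. This descent is similar to the refinement step of Aziz et al. (2025).

**Claim 9:** If $w(T)>1/(N+1)$, then $h(T)$ is not blocked at $N$.

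**Proof:** Suppose $S_1,\dots,S_p$ block it. Their supporters have total weight greater than $N/(N+1)$. Let $T'$ be the last set in the descent with $w(T')>1/(N+1)$. It shares a supporter with some $S_i$, so the two are nested. Since $h(T)\in T'\setminus S_i$, the set $S_i$ is a proper subset of $T'$. The descent then continues to a set of weight at least $w(S_i)>1/(N+1)$, a contradiction. ∎

**Claim 10: Core Support with Constant Distortion.** Every ballot set has a candidate with core support and distortion at most 11.

**Proof:** Let $F$ be the set of candidates who are blocked at no $N$. They have core support by Claim 8. Fix a height assignment with $x(o)=0$, and let $X$ be the least height in $F$. We show that $F$ is nonempty and $X\le4R$. By (3) and Claim 6, the Plurality Veto winner on $F$ then has distortion at most $3+8=11$.

The sets with $w>1/2$ are nested. Let $M$ be the smallest. No member of $M$ is blocked at 1. If $M\subseteq F$, every supporter of $M$ ranks a member of $F$ first and so has $r_v\ge X$. This gives $R\ge X/2$.

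Otherwise, let $N\ge2$ be the least number at which some member of $M$ is blocked, say by $S_1,\dots,S_p$. Put $q=1/(N+1)\le1/3$. The solid coalitions of these sets are disjoint, each has weight greater than $q$, and together they have weight greater than $1-q$. No $S_i$ contains $M$, so each has $w(S_i)\le1/2$.

Call $S_i$ *inner* if $S_i\subseteq M$. Any $S_i$ that shares a supporter with $M$ is inner. So the supporters of inner sets have weight greater than $1/2-q>0$. Their weight is then also greater than $q$, and hence greater than $1/4$. Each inner set contains a member of $F$, namely $h(S_i)$. This candidate is not blocked below $N$ by the choice of $N$, nor at $N$ or above by Claim 9.

By (2), a supporter of an inner set that does not contain $o$ has $r_v\ge X$. If no inner set contains $o$, it follows that $R\ge X/4$.

Suppose instead that $o$ lies in the inner set $S_1$. The supporters of $S_2,\dots,S_p$ have weight greater than $1/2-q$, hence greater than $1/4$ as before. Let $u$ be one of them, with first choice $t\notin S_1$, and let $v$ support $S_1$. Then
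$$X\le x(h(S_1))\le x(t)+r_v\le r_u+r_v .$$
Let $\rho$ be the smaller of $X$ and the least tolerance in $V(S_1)$. Charge $\rho$ to every supporter of an inner set, and charge $X-\rho$ to every supporter of $S_2,\dots,S_p$. Neither charge exceeds the voter's tolerance. A voter charged twice supports an inner set that does not contain $o$, and so has tolerance at least $X$. Therefore $R\ge\rho/4+(X-\rho)/4=X/4$. ∎

The quota matters as well. A **Hare list** is defined like a Droop list, using the demands $\min(|S|,\lfloor Nw(S)\rfloor)$.

**Claim 11: Hare Lists.** Any candidate $c$ who is first on some ballot heads a Hare list. Consequently, some Hare list has a head of distortion at most 3.

**Proof:** Build the list from the bottom up as in Section V, using Hare demands. It suffices to show that in each round $k\ge2$ some candidate other than $c$ is removable. The maximal tight sets satisfy
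$$\sum|S\cap C_k|\le(k-1)\sum w(S)\le k-1 .$$
If they covered $C_k\setminus\{c\}$, both inequalities would be equalities. Then none of them would contain $c$, and every voter would support one of them. This is impossible for a voter who ranks $c$ first.

The Plurality Veto winner on the set of all candidates is first on some ballot, and has distortion at most 3 by Claim 6. ∎

## Section VIII: Bottom-up STV and Instant Runoff

Bottom-up STV fills position $k$ with the loser of an STV count for $k-1$ seats among the $k$ remaining candidates. We use the exact quota $1/k$ and fractional surplus transfers. This method is asymptotically within a factor of two of the optimum.

**Claim 12:** The head of the bottom-up STV list has distortion at most $2H_{m-1}+3$.

**Proof:** Number the candidates in list order and use the heights (3). Let $\bar x_k$ be the mean height of $1,\dots,k$. In the count for position $k$, the unelected candidates always hold an average weight of exactly $1/k$, so no exclusion is needed before the seats are filled. Each winner keeps weight $1/k$ from voters who prefer it to candidate $k$. Summing (2) over this weight gives $\bar x_k-x(k)\le R$. Hence
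$$\bar x_{k-1}-\bar x_k=\frac{\bar x_k-x(k)}{k-1}\le\frac R{k-1}.$$
If $o$ is in position $p$, then $\bar x_p\le R$, and so $x(1)=\bar x_1\le(1+H_{m-1})R$. Now use $\mathrm{cost}(1)\le\mathrm{cost}(o)+x(1)$. ∎

Hyman's top-down Phragmén method and Otten's method both put the IRV winner first. By Skowron and Elkind's upper bound, this choice has the optimal order of growth. It does not have the optimal leading constant.

**Claim 13:** For every $m\ge30$ there is a ballot set on which the IRV winner has distortion greater than $1.09\ln m-5$.

**Proof:** Use the random run ballots of Claim 2 with a different distribution for $L$. Let $L=1$ with probability $1-3/(2e)$, and give $L$ density $\frac34\ell e^{-\ell}$ on $\ell>1$. Then $0<R\le\mathbb EL=1+9/(4e)<1.83$.

The distance to the next point now has density $\theta=1-3/(4e)$ on $(0,1)$ and density $\frac34e^{-u}$ for $u>1$. Substituting $p=e^{-u}$ gives
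$$\Pr(\tau_k=i)=\int_{(i-1)/k}^{i/k}\varphi(p)\,dp,\qquad 
\varphi(p)=\begin{cases}3/4,&p<1/e,\\ \theta/p,&p\ge1/e.\end{cases}$$
For $k\ge30$ we have $\theta k/(k-1)<3/4$. So $\varphi$ is smaller on $(1-1/k,1]$ than anywhere else, and candidate $k$ has strictly the fewest votes among $1,\dots,k$. These strict inequalities, and the bounds on $R$, persist for a finite ballot set that approximates the distribution closely enough.

On that ballot set IRV excludes $m,m-1,\dots,30$ in order, so its winner is some $i\le29$. In the metric (4), $\mathrm{cost}(i)\ge x(i)-R/2$ and $\mathrm{cost}(m)=R/2$. The ratio is at least
$$\frac{2}{1.83}\ln\frac m{29}-1>1.09\ln m-5. \qquad ∎$$

## Section IX: Summary

For fully ranked ballots, the best distortion that a house monotone, Droop proportional method can guarantee for the head of its list is $\ln m+O(1)$. Table 2 sets this beside the weaker requirements and the particular methods considered above. The lower bound of 3, the upper bound in the first row, and the upper bound for IRV are from the works cited in Section III.

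Table 2: Worst-case distortion of a deterministically chosen single winner

| Requirement or method | Lower bound | Upper bound |
|---|---|---|
| No requirement | 3 | 3 |
| Heads a Hare list | 3 | 3 |
| Has core support | 3 | 11 |
| **Heads a Droop list** | $\ln m$ | $\ln m+7$ |
| Head of bottom-up STV | $\ln m$ | $2\ln m+5$ |
| IRV winner | $1.09\ln m-5$ | $O(\log m)$ |

The logarithmic lower bounds are worst-case statements that use finely balanced ballot sets, and they matter only when there are many candidates. We do not claim that the constants 7 and 11 are best possible, or that the method of Section V has Hyman's further properties of coherence and free rider resistance. In his terms, and with distortion as the measure of breadth, a candidate with both core and broad support always exists, but a Droop proportional list cannot always put such a candidate first.
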